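# Nearly Linear Sample Complexity for Uncertain Lyapunov, Linear and Bilinear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix inequalities of robust control contain an $n\times n$ Lyapunov matrix. The sample bounds of statistical learning theory and of the scenario approach count its entries, and therefore grow at least as $n^2$. We show that this growth disappears if one gives up a fixed relative margin $\gamma$, however small. If a common quadratic Lyapunov function with margin $\gamma$ exists, then one with probability of violation at most $\varepsilon$ can be computed from $\tilde O(n/(\gamma^2\varepsilon))$ samples, with no assumption on the size of the data or on the conditioning of the solution. For general linear matrix inequalities in a positive definite variable, the same bound holds with a doubly logarithmic dependence on the condition number. Lower bounds show that the exponents of $n$, $\gamma$ and $\varepsilon$ are optimal and that the margin is necessary. For bilinear inequalities of Lyapunov type with $p$ controller parameters, $\tilde O(pn/(\gamma^2\varepsilon))$ samples suffice. We also give a sequential algorithm that is optimal up to a constant factor for well-conditioned problems.

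## 1 Introduction

Randomized methods replace a robust design problem by finitely many sampled constraints, and accept a solution that fails with a small probability $\varepsilon$; see Tempo et al. (2013). Their cost is governed by the *sample complexity*, the number of samples needed to guarantee this probability. It does not depend on the number of uncertain parameters, but the standard bounds are proportional to the number $m_\theta$ of design variables.

For uncertain linear and bilinear matrix inequalities (LMIs and BMIs), Chamanbaz et al. (2014) bounded the Vapnik–Chervonenkis (VC) dimension by a quantity linear in $m_\theta$, continuing work of Vidyasagar and Blondel (2001) and Alamo et al. (2009). For convex problems, the scenario approach needs $O((m_\theta+\ln(1/\delta))/\varepsilon)$ samples for confidence $1-\delta$, and its bound is attained (Calafiore and Campi, 2006; Campi and Garatti, 2008). In control problems, however, most design variables are entries of a Lyapunov matrix. In the example of Chamanbaz et al., ten of the thirteen variables are of this kind and only two belong to the controller. Thus the bounds grow quadratically with the order of the plant, even for a fixed controller structure. The same count appears in data-driven stability analysis (Kenanian et al., 2019).

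The main contribution of this paper is to show that a Lyapunov matrix can be learned from a number of samples that is nearly linear in its *order*, and hence close to the square root of its number of entries. The price is that the problem must be solvable with a relative margin $\gamma$. For quadratic stability, this amounts to a factor $e^{-\gamma/2}$ in the decay rate. The margin does not depend on the choice of coordinates, so it puts no bound on the data or on the solution. Classical margin arguments need such bounds; see Remark 2.

The main difficulty is therefore to find good coordinates from few samples. We do this with a step that uses $O(n/\sigma^2)$ samples, spends a margin $\sigma$, and essentially replaces the condition number by its square root. We complement the resulting bound with lower bounds. In the second part of the paper we treat BMIs, give a sequential algorithm, and apply the results to state feedback and to static output feedback $\mathcal H_\infty$ design.

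## 2 Problem Formulation

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lg$ for the logarithm to base 2. A linear map is *positive* if it sends positive semidefinite matrices to positive semidefinite matrices. Its adjoint is then positive as well.

**Problem 1 (Uncertain LMI).** Find $W\in\mathbb S^n$, $W\succ0$, such that
$$\Phi_q(W)\preceq\Psi_q(W)\qquad\text{for all }q\in\mathbb Q,\tag{1}$$
where $\Phi_q,\Psi_q:\mathbb S^n\to\mathbb S^k$ are positive linear maps that depend arbitrarily on the uncertainty $q$. The LMI is of *Lyapunov type* if it reads
$$G^TWG\preceq W\qquad\text{for all }G\in\mathcal G(q),\tag{2}$$
where $\mathcal G(q)$ is a finite list of $n\times n$ matrices. This is (1) with block diagonal maps.

Every linear map $\mathbb S^n\to\mathbb S^k$ is a difference of positive maps. Hence every homogeneous LMI in $W$ has the form (1).

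**Problem 2 (Uncertain BMI).** Minimize a cost $f(y)$ over $y\in\mathbb Y\subseteq\mathbb R^p$ and $W\succ0$, subject to
$$G^TWG\preceq W\qquad\text{for all }G\in\mathcal G(y,q),\ q\in\mathbb Q.\tag{3}$$
For each $q$, the entries of the matrices in the finite list $\mathcal G(y,q)$ are polynomials in $y$ of total degree at most $d$. Here $p,d\ge1$, and $f$ and $\mathbb Y$ are arbitrary.

For $d=1$, a Schur complement turns (3) into a BMI in $(y,W)$.

**Definition 1 (Relative margin).** A matrix $W\succeq0$ has *margin* $s\ge0$ at $q$ if $e^s\Phi_q(W)\preceq\Psi_q(W)$.

Throughout, $\gamma\in(0,1]$ is a given margin and $\varepsilon,\delta\in(0,1)$. The uncertainty is random, and its distribution is accessible only through independent samples. As usual, all maps and selections are assumed to be measurable.

**Definition 2 (Probability of violation).** $V(W)$ is the probability that the inequality in (1) fails at a random $q$. For (3), $V(y,W)$ is defined in the same way.

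**Definition 3 (Feasible multisample).** A multisample $\mathbf q=(q^{(1)},\dots,q^{(N)})$ is *$\gamma$-feasible* if some $W^\star\succ0$ has margin $\gamma$ at all its elements. If the LMI is not of Lyapunov type, we also require that the condition number of $W^\star$ is at most a given number $\kappa\ge4$.

If the robust problem has such a solution $W^\star$, then every multisample is $\gamma$-feasible. The notation $\tilde O$ hides powers of the logarithms of $n,p,d,1/\gamma,1/\varepsilon$ and $1/\delta$. It never hides a dependence on $k$, on $\kappa$ or on the data.

### 2.1 Randomized Strategy

Let $S=\{1,\dots,N\}$. For $T\subseteq S$, let $\mathcal F_s(T)$ be the closed convex cone of all $W\succeq0$ that have margin $s$ at $q^{(i)}$ for every $i\in T$. It shrinks when $s$ or $T$ grows. If it contains a positive definite matrix, its *center* relative to $R\succ0$ is
$$C_s(T,R)=\arg\min\{\langle R^{-1},W\rangle-\ln\det W:\ W\in\mathcal F_s(T),\ W\succ0\}.\tag{4}$$
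The objective is strictly convex and has compact sublevel sets, so the center exists and is unique.

For $0<\sigma\le s<1$, let $\mathrm{Select}(s,\sigma,R)$ denote a set $T\subseteq S$ such that
$$|T|\le c_0\,n/\sigma^2,\qquad C_s(T,R)\preceq 2n\,C_{s-\sigma}(S,R),\tag{5}$$
where $c_0$ is an absolute constant. Lemma 5 in Appendix A constructs such a set by convex optimization and spectral sparsification.

> **Algorithm 1: A Randomized Strategy for Uncertain LMIs**
>
> 1. **Initialization.** Draw $N$ samples and set $s_0=3\gamma/4$.
>    - For an LMI of Lyapunov type, set $T_0=\mathrm{Select}(s_0,s_0,I)$, $R_0=nC_{s_0}(T_0,I)$ and $K_0=(16n/\gamma)^{4n}$.
>    - Otherwise, set $T_0=\emptyset$, $R_0=I$ and $K_0=\kappa$.
>
>    Set $r=\lceil\lg\lg K_0\rceil$, $\sigma=\gamma/(4r)$ and $s_j=s_0-j\sigma$.
> 2. **Preconditioning.** For $j=1,\dots,r$, set $T_j=\mathrm{Select}(s_{j-1},\sigma,R_{j-1})$ and
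> $$R_j=nC_{s_{j-1}}(T_j,R_{j-1})+\sqrt{2n^3/K_{j-1}}\;R_{j-1},\qquad K_j=\sqrt{2n^3K_{j-1}}.$$
> 3. **Completion.** Start from $T_{r+1}=\emptyset$. While $C_{\gamma/2}(T_{r+1},R_r)$ violates (1) at some sample, add the index of one such sample to $T_{r+1}$.
> 4. **Exit.** Return $\widehat W=C_{\gamma/2}(T_{r+1},R_r)$.

## 3 Compression, Sparsification and VC Theory

This section collects three known tools. The first is the sample compression bound; see Floyd and Warmuth (1995).

**Lemma 1 (Compression).** Fix integers $b,D\ge1$ and a rule, possibly only partially defined, that computes a matrix from $b$ lists of samples. Suppose that
$$N\ge\frac2\varepsilon\Big(D\ln\frac{2eb}{\varepsilon}+\ln\frac1\delta\Big).$$
Then, with probability at least $1-\delta$, the following holds for every choice of $b$ subsets of $S$ of total size at most $D$. If the matrix computed from these subsets satisfies all $N$ sampled constraints, then its probability of violation is at most $\varepsilon$.

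**Proof.** There are at most $(ebN/D)^D$ choices. For each of them, a matrix with $V>\varepsilon$ satisfies all unused samples with probability at most $e^{-\varepsilon(N-D)}$. The claim follows from the union bound and the inequality $D\ln(ebN/D)\le\varepsilon N/2+D\ln(2b/\varepsilon)$. ∎

The second tool is Theorem 3 of de Carli Silva et al. (2016), with rescaled weights. The rank-one case is due to Batson et al. (2012).

**Lemma 2 (Sparsification).** Let $B_1,\dots,B_N\in\mathbb S^n$ be positive semidefinite, with sum $B$, and let $\sigma\in(0,1)$. One can compute weights $w_i\ge0$, of which $O(n/\sigma^2)$ are nonzero, such that $e^{-\sigma}B\preceq\sum_iw_iB_i\preceq B$.

The third tool combines the bound $2p\lg(8e\Delta)$ on the VC-dimension of a polynomial inequality (Goldberg and Jerrum, 1995) with the $\varepsilon$-net theorem (Blumer et al., 1989).

**Lemma 3 (Polynomial constraints).** Let $\pi$ be a random polynomial on $\mathbb R^p$ of degree at most $\Delta\ge1$. Draw at least $c\,(p\ln(2\Delta)+\ln(1/\delta))$ independent copies, where $c$ is an absolute constant. With probability at least $1-\delta$, every $y$ at which all copies are nonpositive satisfies $\Pr\{\pi(y)\le0\}\ge1/2$.

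## 4 Main Results

By Lemma 1, it suffices to describe a solution of all sampled LMIs by means of few samples. The support constraints of the scenario approach give a description of size up to about $n^2/2$. We now give a much shorter one.

### 4.1 Computation of the Compression Size

**Theorem 1 (Compression of sampled LMIs).** On a $\gamma$-feasible multisample, Algorithm 1 returns a matrix $\widehat W\succ0$ that satisfies all $N$ sampled constraints. This matrix is a function of the $r+2$ lists of samples indexed by $T_0,\dots,T_{r+1}$, and
$$\sum_{j=0}^{r+1}|T_j|\le D:=\Big\lceil\frac n{\gamma^2}\big(18c_0r^3+40\ln(4n^3)\big)\Big\rceil .\tag{6}$$
In particular,
$$D=O\Big(\frac n{\gamma^2}\ln^3\frac{2n}\gamma\Big)\ \text{ for LMIs of Lyapunov type},\qquad D=O\Big(\frac n{\gamma^2}\big(\ln 2n+(\lg\lg\kappa)^3\big)\Big)\ \text{ in general}.$$

**Proof.** See Appendix A.

### 4.2 Sample Complexity Bounds

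**Corollary 1.** Let $D$ be given by (6), and suppose that
$$N\ge\frac2\varepsilon\Big(D\ln\frac{2e(r+2)}{\varepsilon}+\ln\frac1\delta\Big).\tag{7}$$
Then the probability that the multisample is $\gamma$-feasible and $V(\widehat W)>\varepsilon$ is at most $\delta$. In particular, an LMI of Lyapunov type that has a robust solution with margin $\gamma$ is solved, with accuracy $\varepsilon$ and confidence $1-\delta$, from
$$\tilde O\Big(\frac{n}{\gamma^2\varepsilon}\Big)$$
samples.

**Proof.** Combine Theorem 1 with Lemma 1 for $b=r+2$. ∎

The bound does not depend on the size $k$ of the LMI, on the number of uncertain parameters, or on the norms of the data.

**Remark 1 (Strict inequalities).** If Algorithm 1 is applied to $(e^{\gamma/2}\Phi_q,\Psi_q)$ with margin $\gamma/2$, its output keeps the margin $\gamma/2$ outside a set of probability $\varepsilon$. For (2), this gives $G^T\widehat WG\prec\widehat W$.

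### 4.3 Lower Bounds

**Theorem 2 (Necessary number of samples).** There are absolute constants $c,c',\gamma_0>0$ with the following property. Let $n\ge2$, $\gamma\le\gamma_0$ and $\varepsilon,\delta\le1/16$. Consider a possibly randomized algorithm that sees $N$ sampled constraints and returns $W\succ0$. Suppose that it achieves $V(W)\le\varepsilon$ with probability at least $1-\delta$ whenever some matrix with condition number at most 2 has margin $\gamma$ almost surely. Then
$$N\ge \frac c\varepsilon\Big(\mu+\ln\frac1\delta\Big),$$
where $\mu$ is as follows.

- **(a)** For Problem 1, already with $k=1$: $\mu=\min\{n^2,\,n/\gamma^2\}$.
- **(b)** For the inequality $A(q)^TWA(q)\preceq W$: $\mu=\min\{n^2,\,n/\gamma\}$.
- **(c)** For the same inequality, if $\ln n\ge c'\ln^2(1/\gamma)$: $\mu=n/\gamma^2$.

**Proof.** See Appendix B.

By (c), none of the three exponents in Corollary 1 can be lowered, even for quadratic stability. By (b), of the order of $n^2/\varepsilon$ samples are needed when $\gamma\le1/n$. The quadratic growth of the classical bounds is thus the cost of solving the problem without a margin.

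## 5 Bilinear Constraints

In Problem 2 the feasible set is not convex. Moreover, $y$ cannot be restricted to a grid, because neither $y$ nor the condition number of $W$ is bounded. We therefore determine $y$ and $W$ from separate samples.

Let $b_2=\lceil\lg(3/\delta)\rceil$. Let $N_0$ be the least integer that satisfies (7) for an LMI of Lyapunov type, with $(\gamma,\delta)$ replaced by $(\gamma/2,\delta/(3b_2))$. Finally, let
$$b_1=\Big\lceil c\Big(p\ln\frac{2ndp}{\gamma}+\ln\frac3\delta\Big)\Big\rceil,$$
where $c$ is a sufficiently large absolute constant.

> **Algorithm 2: A Randomized Strategy for Uncertain BMIs**
>
> 1. **Controller.** Draw $b_1N_0$ samples. By any method, find $\widehat y\in\mathbb Y$ for which the sampled constraints (3) have a solution $W\succ0$ with margin $\gamma$. Keep only $\widehat y$.
> 2. **Certificate.** Draw $b_2$ new multisamples of size $N_0$. Take the first one that is $\gamma/2$-feasible for $y=\widehat y$. Apply Algorithm 1 to it, with margin $\gamma/2$, to obtain $\widehat W$.

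**Theorem 3 (Sample complexity of BMIs).** The probability that step 1 returns a point $\widehat y$, but step 2 does not return a matrix $\widehat W$ with $V(\widehat y,\widehat W)\le\varepsilon$, is at most $\delta$. The number of samples is
$$(b_1+b_2)N_0=\tilde O\Big(\frac{pn}{\gamma^2\varepsilon}\Big).$$
If step 1 minimizes $f$ globally, then $f(\widehat y)$ is at most the cost of every robust solution with margin $\gamma$.

**Proof.** See Appendix C.

The guarantee on $V$ also holds when step 1 uses a local BMI solver. For comparison, the bound of Chamanbaz et al. (2014) is of order $(p+n^2)/\varepsilon$, up to logarithms. The key point of the proof is that, up to the margin, solvability in $W$ can be tested by a single polynomial inequality in $y$ whose degree is polynomial in $n$.

## 6 Sequential Randomized Algorithm

When the condition number is moderate, preconditioning is unnecessary and the convex programs (4) can be replaced by explicit updates. Suppose that some $W^\star\succ0$ with condition number at most $\kappa$ has margin $\gamma$ almost surely. Let $U=\lceil32n\gamma^{-2}\ln\kappa\rceil$.

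> **Algorithm 3: A Sequential Randomized Algorithm**
>
> 1. **Initialization.** Set $W=I$.
> 2. **Design.** Draw $\lceil\frac8\varepsilon(U+\ln\frac2\delta)\rceil$ samples, one at a time. Whenever $W$ violates (1) at the current sample $q$, choose $v$ with $v^T\Phi_q(W)v>v^T\Psi_q(W)v$. Set $X=\Phi_q^*(vv^T)$ and $Y=\Psi_q^*(vv^T)$, and update
> $$W^{-1}\leftarrow W^{-1}+\frac\gamma8\,\frac{X-e^{-\gamma}Y}{\langle X,W\rangle}.$$
> 3. **Validation.** Draw $\lceil\frac{12}\varepsilon\ln\frac{2(U+1)}\delta\rceil$ new samples. Return the iterate that violates the fewest.

**Theorem 4.** Algorithm 3 makes at most $U$ updates, and its output satisfies $V\le\varepsilon$ with probability at least $1-\delta$.

**Proof.** See Appendix D.

Combine this with Theorem 2(a) and, when $\gamma^2<1/n$, with the scenario bound. For any fixed $\kappa\ge2$, and in the range of Theorem 2, the minimax sample complexity of Problem 1 is then
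$$\Theta\Big(\frac{\min\{n^2,\,n/\gamma^2\}+\ln(1/\delta)}{\varepsilon}\Big).$$

**Remark 2 (Comments on related results).** Gradient methods for uncertain LMIs (Calafiore and Polyak, 2001; Liberzon and Tempo, 2004) and margin bounds for scenario programs (Lauer, 2023) also avoid counting variables. They depend instead on the squared ratio between a norm bound and an additive margin. For Lyapunov inequalities this ratio grows as a power of the condition number, so it is unbounded for fixed $n$ and $\gamma$. Ellipsoid methods (Oishi, 2007) depend logarithmically on the conditioning, but polynomially on the number of variables.

Bounds based on support rank or on structured uncertainty (Schildbach et al., 2013; Zhang et al., 2015) need structure that (2) does not have in general. A posteriori bounds (Campi and Garatti, 2018) do not promise a small sample size in advance. Letting the Lyapunov matrix vary with $q$ removes it from the count (Formentin et al., 2017), but does not produce a common Lyapunov function.

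Several ingredients of our proofs have precedents. Sparsification of semidefinite programs with positive semidefinite data appears in de Carli Silva et al. (2016). The preconditioning step was suggested by the halving argument that Rozhoň et al. (2023) use for approximate shortest-path distances. The completion step is a greedy core-set argument, as in Bădoiu and Clarkson (2003). Algorithm 3 combines a log-determinant update, of the kind used in metric learning (Davis et al., 2007), with the online-to-batch conversion of Littlestone (1989). Lemma 7 is a finite-dimensional form of the similarity and lifting results of Paulsen (1984) and Bercovici et al. (1990).

## 7 Applications to Control Design

**Stability.** For $x^+=A(q)x$, take $\mathcal G(q)=\{A(q)/\lambda\}$. If some common quadratic Lyapunov function certifies the decay rate $e^{-\gamma/2}\lambda$, then Corollary 1 produces one that certifies the rate $\lambda$ on a set of probability $1-\varepsilon$. In continuous time, $A^TW+WA\preceq0$ has the form (1), with $\Phi(W)=(I+hA)^TW(I+hA)$ and $\Psi(W)=(I-hA)^TW(I-hA)$ for any $h>0$.

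**State feedback.** For $x^+=A(q)x+B(q)u$ with $n_x$ states and $n_u$ inputs, consider
$$[A(q)\ \ B(q)]\,W\,[A(q)\ \ B(q)]^T\preceq Q,\qquad W=\begin{bmatrix}Q&Y^T\\Y&Z\end{bmatrix}\succ0 .$$
The gain $F=YQ^{-1}$ satisfies $Z\succ FQF^T$, and therefore $(A+BF)Q(A+BF)^T\preceq Q$. Conversely, if $B(q)$ is bounded, a pair $(F,Q)$ with margin larger than $\gamma$ gives a matrix $W$ with margin $\gamma$: take $Z=FQF^T+\eta I$ with a small $\eta>0$. Hence Corollary 1 applies, in its general form, with $n=n_x+n_u$, although the gain alone has $n_xn_u$ entries.

**Static output feedback.** Consider the discrete-time version of the $\mathcal H_\infty$ problem studied by Chamanbaz et al. (2014). Pad the disturbance and the controlled output with zeros to a common dimension $n_w$. Set $y=(F,\tau)$ with $\tau>0$, and
$$G(y,q)=\begin{bmatrix}A+BFC&B_1+BFD_{21}\\ \tau(C_1+D_{12}FC)&\tau(D_{11}+D_{12}FD_{21})\end{bmatrix}.$$
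By the bounded real lemma, $G^TWG\prec W$ with $W=\operatorname{diag}(P,\omega I)\succ0$ certifies stability and an $\mathcal H_\infty$ norm below $1/\tau$.

To remove the structure of $W$, let $\Theta$ and $\Theta'$ range over the group of matrices $\operatorname{diag}(I,\Pi)$, where $\Pi$ is a signed permutation matrix. Let $\mathcal G(y,q)$ consist of all products $\Theta G(y,q)\Theta'$. A structured solution solves (3) with the same margin. Conversely, a solution of (3) satisfies $G^T\Theta^TW\Theta G\preceq\Theta'W\Theta'^T$. Averaging over $\Theta$ and $\Theta'$ gives a structured solution, again with the same margin.

Theorem 3 and Remark 1 thus apply with $n=n_x+n_w$, $d=2$, and $p$ equal to the number of entries of $F$ plus one. For a fixed controller structure and a fixed margin, the sample complexity is nearly linear in $n_x+n_w$.

## 8 Conclusions

With a relative margin, the sample complexity of an uncertain matrix inequality is governed by the order of the matrix variable and not by its number of entries. For inequalities of Lyapunov type this holds without further assumptions, with optimal exponents, and it extends to bilinear synthesis problems.

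The improvement is asymptotic. We have not optimized constants, and (7) is smaller than the classical bounds only when $n$ exceeds $\gamma^{-2}$ by a polylogarithmic factor. We do not know whether the term $\lg\lg\kappa$ can be removed for general LMIs, or whether the product $pn$ in Theorem 3 can be replaced by $p+n$.

## Appendix A. Proof of Theorem 1

The multisample is $\gamma$-feasible, so every cone below contains $W^\star\succ0$ and all centers exist. We write $\Phi_i,\Psi_i$ for the maps at $q^{(i)}$.

**Lemma 4.** The center $C=C_s(T,R)$ satisfies
$$\langle R^{-1},C\rangle=n,\qquad \langle R^{-1}-C^{-1},W\rangle\ge0\quad\text{for all }W\in\mathcal F_s(T).\tag{8}$$
Consequently $C\preceq nR$, and $W\preceq\langle R^{-1},W\rangle\,C$ for all $W\in\mathcal F_s(T)$.

**Proof.** The gradient of the objective at $C$ is $R^{-1}-C^{-1}$. The directions $\pm C$ and all $W\in\mathcal F_s(T)$ are feasible, which gives (8). The consequences follow because $X\preceq\langle Y^{-1},X\rangle Y$ whenever $X\succeq0$ and $Y\succ0$. ∎

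**Lemma 5.** If $0<\sigma\le s<\gamma$ and $R\succ0$, then there is a set $T\subseteq S$ that satisfies (5).

**Proof.** Let $H=C_{s-\sigma}(S,R)$. By (8), $R^{-1}-H^{-1}$ lies in the dual cone of $\mathcal F_{s-\sigma}(S)$. This dual cone is the closure of the set of matrices
$$Z_0+\sum_{i\in S}\big(\Psi_i^*(Z_i)-e^{s-\sigma}\Phi_i^*(Z_i)\big),\qquad Z_0,\dots,Z_N\succeq0 .$$
Approximate $R^{-1}-H^{-1}$ by such a matrix, with an error whose norm is less than the smallest eigenvalue of $R^{-1}$. Put $X_i=\Phi_i^*(Z_i)\succeq0$ and $Y_i=\Psi_i^*(Z_i)\succeq0$, and let $X$ and $Y$ be their sums. Then
$$Y-e^{s-\sigma}X\preceq2R^{-1}-H^{-1}.\tag{9}$$

Apply Lemma 2 to the matrices $\operatorname{diag}(X_i,Y_i)\in\mathbb S^{2n}$. The resulting weights are supported on a set $T$ of size at most $c_0n/\sigma^2$, and they satisfy $\sum w_iX_i\succeq e^{-\sigma}X$ and $\sum w_iY_i\preceq Y$. The matrix $C=C_s(T,R)$ has margin $s$ on $T$, so
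$$\langle Y,C\rangle\ge\sum_{i\in T} w_i\langle Y_i,C\rangle\ge e^s\sum_{i\in T} w_i\langle X_i,C\rangle\ge e^{s-\sigma}\langle X,C\rangle .$$
Pairing (9) with $C$ now gives $\langle H^{-1},C\rangle\le2\langle R^{-1},C\rangle=2n$. Hence $C\preceq2nH$. ∎

The next lemma is the only place where the Lyapunov structure is used.

**Lemma 6.** Suppose that the LMI is of Lyapunov type, and let $L=16n/\gamma$. For every positive definite $H\in\mathcal F_0(S)$, there is $P\in\mathcal F_{3\gamma/4}(S)$ with $P\preceq H\preceq L^{4(n-1)}P$.

**Proof.** The statement is invariant under a change of basis. We may therefore assume that $H=I$ and $W^\star=\Sigma^2$, where $\Sigma=\operatorname{diag}(a_1,\dots,a_n)$ and $0<a_1\le\dots\le a_n$. Every sampled matrix $G$ then satisfies $\|G\|\le1$ and $\|\Sigma G\Sigma^{-1}\|\le e^{-\gamma/2}$. In particular,
$$|G_{ij}|\le\min\{1,\ a_j/a_i\}.$$

Split the indices into consecutive groups by cutting wherever $a_{j+1}/a_j>L^2$. Define $\tilde\Sigma=\operatorname{diag}(\tilde a_j)$ by $\tilde a_n=1$, with $\tilde a_{j+1}/\tilde a_j=L$ at the cuts and $\tilde a_{j+1}/\tilde a_j=a_{j+1}/a_j$ elsewhere.

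The diagonal blocks of $\tilde G=\tilde\Sigma G\tilde\Sigma^{-1}$ coincide with those of $\Sigma G\Sigma^{-1}$. Now let $i$ and $j$ lie in different groups.

- If $i<j$, then $|\tilde G_{ij}|\le\tilde a_i/\tilde a_j\le1/L$.
- If $i>j$, then $|\tilde G_{ij}|\le(\tilde a_i/\tilde a_j)/(a_i/a_j)\le1/L$.

Therefore $\|\tilde G\|\le e^{-\gamma/2}+n/L=e^{-\gamma/2}+\gamma/16\le e^{-3\gamma/8}$, and $P=\tilde\Sigma^2$ has margin $3\gamma/4$. All ratios $\tilde a_{j+1}/\tilde a_j$ lie in $[1,L^2]$, so $P\preceq I\preceq L^{4(n-1)}P$. ∎

We now prove by induction that, for $j=0,\dots,r$,
$$\text{there is }P_j\in\mathcal F_{s_j}(S)\ \text{ with }\ P_j\preceq R_j\preceq K_jP_j .\tag{10}$$
The matrix $P_j$ may depend on all samples, whereas $R_j$ is computed from $T_0,\dots,T_j$ only.

*Initialization.* In the general case, take $P_0=W^\star/\|W^\star\|$. In the Lyapunov case, let $H=C_0(S,I)$ and take $P_0$ from Lemma 6. Since $\operatorname{tr}P_0\le\operatorname{tr}H=n$, Lemma 4 and (5) give
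$$P_0\preceq nC_{s_0}(T_0,I)=R_0\preceq2n^2H\preceq2n^2L^{4(n-1)}P_0\preceq K_0P_0 .$$

*Preconditioning.* Assume (10) for $j-1$, and omit the subscript $j-1$ from $s$, $R$, $K$ and $P$. Put
$$C=C_s(T_j,R),\qquad H=C_{s-\sigma}(S,R),\qquad t=\sqrt{2n^3/K}.$$
Since $\langle R^{-1},P\rangle\le n$, Lemma 4, (5) and (10) give the four inequalities
$$P\preceq nC,\qquad C\preceq2nH,\qquad H\preceq nR,\qquad R\preceq KP .$$
The matrix $P_j=P+(t/n)H$ belongs to the cone $\mathcal F_{s-\sigma}(S)$. By the first and third inequalities, $P_j\preceq nC+tR=R_j$. By the second and fourth,
$$R_j\preceq2n^2H+tKP=\sqrt{2n^3K}\;P_j=K_jP_j .$$
This proves (10). At the last step, $s_r=\gamma/2$ and $K_r=(2n^3)^{1-2^{-r}}K_0^{2^{-r}}\le4n^3$.

*Completion.* Let $\varphi$ be the objective in (4) for $R=R_r$. Let $C$ and $C'$ be the centers before and after an index $i$ is added, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $C^{-1}C'$. By (8),
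$$\varphi(C')-\varphi(C)=\langle R_r^{-1}-C^{-1},C'-C\rangle+\sum_l(\lambda_l-1-\ln\lambda_l)\ge\sum_l(\lambda_l-1-\ln\lambda_l).$$
If $|\ln\lambda_l|\le\gamma/4$ for all $l$, then
$$\Phi_i(C)\preceq e^{\gamma/4}\Phi_i(C')\preceq e^{-\gamma/4}\Psi_i(C')\preceq\Psi_i(C),$$
which contradicts the choice of $i$. Hence some $|\ln\lambda_l|$ exceeds $\gamma/4$, and $\varphi$ increases by at least $e^{-\gamma/4}-1+\gamma/4\ge\gamma^2/40$.

The first center is $R_r$. The matrix $P_r$ is feasible throughout, and (10) gives $\varphi(P_r)\le\varphi(R_r)+n\ln K_r$. The loop therefore stops after at most $40n\gamma^{-2}\ln(4n^3)$ additions, and at that point all sampled constraints hold.

Finally, $|T_0|\le2c_0n/\gamma^2$ and $|T_j|\le16c_0r^2n/\gamma^2$ for $1\le j\le r$. This gives (6). The formulas for $R_0,\dots,R_r$ and $\widehat W$ involve only the selected samples and fixed numbers. ∎

## Appendix B. Proof of Theorem 2

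We hide one sign on each edge of a graph with vertex set $\{1,\dots,n\}$, and then apply the averaging argument of Ehrenfeucht et al. (1989). Let $t=4\gamma$. For an edge $\{i,j\}$ with $i<j$ and a sign $\xi$, put
$$v=(e_i+\xi e_j)/\sqrt2,\qquad u=(e_i-\xi e_j)/\sqrt2 .$$
In each of the three cases, we attach to the signed edge a constraint with the following properties.

- **(P1)** It implies $e^\gamma u^TWu\le v^TWv$. For $W\succ0$, it therefore forces $\xi W_{ij}>0$.
- **(P2)** It holds with margin $\gamma$ at $W=I+tE$ whenever $E$ is symmetric, has entries in $\{0,\pm1\}$ supported on the edges, and satisfies $E_{ij}=\xi$ and $t\|E\|\le1/36$.

The matrices $W$ in (P2) have condition number less than 2, and they satisfy $u^TWu=1-t$ and $v^TWv=1+t$.

The graph consists of $\lfloor n/n_0\rfloor$ disjoint copies of an $h$-regular graph on $n_0\le n$ vertices, together with isolated vertices. We call these copies *blocks*. The number of edges is $m\ge nh/4$. Below, $c_1$ is a small absolute constant, and $\gamma_0$ is chosen small after $c_1$.

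*Case (a).* The block is the complete bipartite graph of degree $h=\min\{\lfloor n/2\rfloor,\lfloor c_1/\gamma^2\rfloor\}$. Take $\Phi(W)=e^\gamma u^TWu$ and $\Psi(W)=v^TWv$. Both properties are immediate.

*Case (b).* The block is the complete bipartite graph of degree $h=\min\{\lfloor n/2\rfloor,\lfloor1/(2t)\rfloor\}$. Take $A=e^{\gamma/2}uv^T$. Then $Av=e^{\gamma/2}u$, which gives (P1).

For (P2), the vectors $Ee_i$ and $Ee_j$ have disjoint supports, so $\|Ev\|^2\le h$. Since $W^{-1}\preceq I-tE+2t^2E^2$, we obtain $v^TW^{-1}v\le1-t+2t^2h\le1$. This means $vv^T\preceq W$. Hence $A^TWA=e^\gamma(1-t)vv^T\preceq e^{-\gamma}W$.

*Case (c).* Let $h=\lfloor c_1/\gamma^2\rfloor$ and $\ell=\lceil\log_4(1/t)\rceil$. By Erdős and Sachs (1963), for all $h,g\ge3$ there is an $h$-regular graph of girth at least $g$ on at most $4h^g$ vertices. We use such a graph, with $g=2\ell+3$, as the block. Then $\ln n_0=O(\ln^2(1/\gamma))$, so $n_0\le n$ if $c'$ is large enough.

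The vertices within distance $\ell$ of $\{i,j\}$ induce a tree. Removing the edge $\{i,j\}$ splits this tree into two parts. Let $J$ be the diagonal matrix equal to $-1$ on the part that contains $j$, and to $+1$ at all other vertices. Let $\Lambda$ be the diagonal matrix with entry $\min\{1,4^{l+1}t\}$ at the vertices at distance $l\in\{0,1,\dots,\infty\}$ from $\{i,j\}$. Define
$$\Gamma=\Lambda-4t\,vv^T=\Lambda^{1/2}(I-vv^T)\Lambda^{1/2},\qquad A_0=J(I-\Gamma),\qquad A=e^{\gamma/2}A_0 .$$
Since $\Gamma v=0$ and $Jv=u$, we have $Av=e^{\gamma/2}u$. This gives (P1).

The range of $I-\Gamma$ is supported on the tree. There, conjugation by $J$ reverses only the sign of the edge $\{i,j\}$, so $JEJ$ agrees with $E-2(vv^T-uu^T)$. Using $\Gamma u=4tu$, we find
$$W-A_0^TWA_0=\big[2\Gamma-\Gamma^2+2t\,vv^T-2t(1-4t)^2uu^T\big]+t\big[\Gamma E+E\Gamma-\Gamma E\Gamma\big].$$
Since $0\preceq\Gamma\preceq\Lambda\preceq I$, the first bracket is at least $\Lambda-2t(vv^T+uu^T)\succeq\Lambda/2$.

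To bound the second bracket, group the vertices by their distance from $\{i,j\}$. Then $E$ is block tridiagonal, and each of its three block diagonals has norm at most $\|E\|$. Conjugation by $\Lambda^{1/2}$ multiplies their blocks by factors at most 2, 1 and 1. Hence $\|\Lambda^{1/2}E\Lambda^{-1/2}\|\le4\|E\|$. For every vector $x$, it follows that
$$|x^T\Gamma Ex|\le4\|E\|\,x^T\Lambda x,\qquad|x^T\Gamma E\Gamma x|\le\|E\|\,x^T\Lambda x .$$
Therefore
$$W-A_0^TWA_0\succeq\big(\tfrac12-9t\|E\|\big)\Lambda\succeq\tfrac14\Lambda\succeq tI\succeq2\gamma W .$$
Thus $A^TWA\preceq e^\gamma(1-2\gamma)W\preceq e^{-\gamma}W$, which is (P2).

*The distributions.* Choose the signs of the edges independently and uniformly. Let $E'$ be the signed adjacency matrix of a block. Call the block *admissible* if $t\|E'\|\le1/36$. By Bandeira and van Handel (2016, Theorem 1.1 and Corollary 3.2),
$$\mathbb E\|E'\|=O\big(\sqrt h+\sqrt{\ln n_0}\big).$$
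In all three cases, $\ln n_0\le h\le c_1/\gamma^2$. By Markov's inequality, $t(\|E'\|+2)\le1/36$ with probability at least $1/2$. Reversing one sign changes $\|E'\|$ by at most 2. Hence, for each edge, with probability at least $1/2$ its block is admissible for both values of its sign.

Given the signs, define the random constraint as follows. Each edge is drawn with probability $16\varepsilon/m$. If its block is admissible, the constraint of the signed edge is issued. In all other cases, the trivial constraint ($\Phi=0$, or $A=0$) is issued. Let $E$ be the signed adjacency matrix of the admissible blocks. By (P2), $I+tE$ has margin $\gamma$ almost surely.

Suppose that $N\le m/(32\varepsilon)$, and fix an edge. With probability at least $1/4$, this edge is never drawn and its block is admissible for both values of its sign. Conditionally on this event, the sign is uniform and independent of the output. By (P1), the output then violates the constraint of the edge with probability at least $1/2$.

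Summing over the edges gives $\mathbb EV\ge2\varepsilon$. Since $V\le16\varepsilon$, we get $\Pr\{V>\varepsilon\}\ge1/15>\delta$. The same inequality holds for some fixed choice of signs, which is a contradiction. Therefore $N>m/(32\varepsilon)\ge nh/(128\varepsilon)$.

For the confidence term, take a single edge with a random sign, and issue its constraint from case (a) or (b) with probability $2\varepsilon$. The algorithm fails with probability at least $\frac12(1-2\varepsilon)^N\ge\frac12e^{-4\varepsilon N}$. Hence $N\ge\frac1{4\varepsilon}\ln\frac1{2\delta}$. The two bounds together prove the theorem. ∎

## Appendix C. Proof of Theorem 3

For $n\times n$ matrices $G_1,\dots,G_h$, let
$$\rho=\inf_{W\succ0}\ \max_i\|W^{1/2}G_iW^{-1/2}\|$$
be the best decay rate that a common quadratic Lyapunov function can certify. Let $\mathcal A$ be the compact set of all tuples $(a_i,b_i)_{i\le h}$ of real $n\times n$ matrices with $\sum a_ia_i^T\preceq I$ and $\sum b_i^Tb_i\preceq I$. Each tuple defines a linear operator on $\mathbb R^{n\times n}$,
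$$\mathcal L_{a,b}(X)=\sum_iG_iXa_ib_i .$$

**Lemma 7.** The number $\rho$ is the supremum over $\mathcal A$ of the spectral radius of $\mathcal L_{a,b}$.

**Proof.** Suppose that $\|W^{1/2}G_iW^{-1/2}\|\le\lambda$ for all $i$. The block row $[a_1\cdots a_h]$ and the block column formed by the $b_i$ are contractions. Hence
$$\|W^{1/2}\mathcal L_{a,b}(X)\|_F^2\le\sum_i\|W^{1/2}G_iXa_i\|_F^2\le\lambda^2\sum_i\|W^{1/2}Xa_i\|_F^2\le\lambda^2\|W^{1/2}X\|_F^2 .$$
So every spectral radius is at most $\rho$.

Conversely, let $0<\lambda<\rho$. No $W\succ0$ satisfies $G_i^TWG_i\prec\lambda^2W$ for all $i$. By the theorem of alternatives, there are $Z_0,\dots,Z_h\succeq0$, not all zero, such that
$$\sum_{i\ge1}G_iZ_iG_i^T=Z_0+\lambda^2Z,\qquad Z=\sum_{i\ge1}Z_i .$$
This forces $Z\ne0$.

Recall that $XX^T\preceq YY^T$ implies $X=Y\Omega$ for some contraction $\Omega$. Applying this fact twice gives $(a,b)\in\mathcal A$ with
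$$Z_i^{1/2}=Z^{1/2}a_i,\qquad\lambda Z^{1/2}=\sum_iG_iZ_i^{1/2}b_i .$$
Then $\mathcal L_{a,b}(Z^{1/2})=\lambda Z^{1/2}$, so $\lambda$ is an eigenvalue. ∎

**Lemma 8.** Let the entries of $G_1(y),\dots,G_h(y)$ be polynomials of degree at most $d$ on $\mathbb R^p$, and let $\sigma\in(0,1]$. There is a polynomial $\pi$ of degree at most $6d^2n^4(p+1)^2/\sigma^2$ such that, for every $y\in\mathbb R^p$,
$$\rho(y)\le1\ \Longrightarrow\ \pi(y)\le0\ \Longrightarrow\ \rho(y)<e^\sigma .$$

**Proof.** Put $\nu=n^2$, $\ell=\lceil2d\nu(p+1)^2/\sigma^2\rceil$ and $M=(d\ell\nu+1)^p$. Consider the polynomials
$$y\mapsto\operatorname{tr}\mathcal L_{a,b}(y)^{\ell j},\qquad (a,b)\in\mathcal A,\quad1\le j\le\nu .$$
They have degree at most $d\ell\nu$, and they form a compact set $\mathcal P$ whose span has dimension at most $M$. Choose a basis $(g_l)$ of this span from $\mathcal P$, with maximal absolute determinant. By Cramer's rule, every element of $\mathcal P$ is a combination of the $g_l$ with coefficients in $[-1,1]$. Define
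$$\pi=\sum_lg_l^2-M\nu^2 .$$
Its degree is at most $2d\ell\nu$, which is within the stated bound.

If $\rho(y)\le1$, then Lemma 7 gives $|g_l(y)|\le\nu$ for all $l$. Hence $\pi(y)\le0$.

If $\pi(y)\le0$, the Cauchy–Schwarz inequality gives $|g(y)|\le M\nu$ for all $g\in\mathcal P$. So the first $\nu$ power sums of the eigenvalues of $\mathcal L_{a,b}(y)^\ell/(M\nu)$ have modulus at most 1. By Newton's identities, the same is true of the coefficients of its characteristic polynomial. Its eigenvalues therefore have modulus less than 2. Lemma 7 now gives $\rho(y)^\ell\le2M\nu\le(2d\ell\nu)^{p+1}$. Since $\ln x<\sqrt x$,
$$\ln\rho(y)<(p+1)\sqrt{2d\nu/\ell}\le\sigma .\qquad∎$$

To prove Theorem 3, regard a multisample $\mathbf q$ of size $N_0$ as a single observation. Apply Lemma 8, with $\sigma=\gamma/4$, to all matrices $e^{\gamma/2}G$ with $G\in\mathcal G(y,q)$ and $q$ in $\mathbf q$. This gives a polynomial $\pi_{\mathbf q}$ such that
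$$\mathbf q\text{ is }\gamma\text{-feasible at }y\ \Longrightarrow\ \pi_{\mathbf q}(y)\le0\ \Longrightarrow\ \mathbf q\text{ is }\gamma/2\text{-feasible at }y .$$
The logarithm of the degree bound is $O(\ln(2ndp/\gamma))$.

Split the samples of step 1 into $b_1$ multisamples. All their polynomials are nonpositive at $\widehat y$. There are three ways to fail, and each has probability at most $\delta/3$.

1. By Lemma 3, outside an event of probability $\delta/3$, a new multisample is $\gamma/2$-feasible at $\widehat y$ with probability at least $1/2$.
2. In that case, step 2 finds no such multisample with probability at most $2^{-b_2}\le\delta/3$.
3. The multisamples of step 2 are independent of $\widehat y$. By Corollary 1 and the union bound, the probability that one of them is $\gamma/2$-feasible and leads to $V>\varepsilon$ is at most $\delta/3$.

The statement on the cost holds because every robust solution with margin $\gamma$ is feasible in step 1. ∎

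## Appendix D. Proof of Theorem 4

Scale $W^\star$ so that $I/\kappa\preceq W^\star\preceq I$. At an update, let $H=(X-e^{-\gamma}Y)/\langle X,W\rangle$.

The matrix $\bar H=W^{1/2}HW^{1/2}$ is a difference of two positive semidefinite matrices, whose traces are 1 and at most $e^{-\gamma}$. Hence
$$\|\bar H\|\le1,\qquad\|\bar H\|_F^2\le2,\qquad\operatorname{tr}\bar H\ge1-e^{-\gamma}\ge\gamma/2 .$$
In particular, the update preserves positive definiteness. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the update increases $\ln\det W^{-1}$ by
$$\ln\det\Big(I+\frac\gamma8\bar H\Big)\ge\frac{\gamma^2}{16}-\frac{\gamma^2}{32}=\frac{\gamma^2}{32}.$$

On the other hand, the margin of $W^\star$ gives $\langle H,W^\star\rangle\le0$. So $\langle W^{-1},W^\star\rangle\le n$ at all times. By the inequality of arithmetic and geometric means, $\det(W^{-1}W^\star)\le1$, and thus $\ln\det W^{-1}\le n\ln\kappa$. There are therefore at most $U$ updates.

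Let $W_l$ be the iterate tested on the $l$-th design sample, and let $\chi_l\in\{0,1\}$ indicate a violation. Given the past, $2^{-\chi_l}$ has expectation $1-V(W_l)/2\le e^{-V(W_l)/2}$. Hence $\prod_l2^{-\chi_l}e^{V(W_l)/2}$ has expectation at most 1. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_lV(W_l)\le2\Big(U+\ln\frac2\delta\Big).$$
In that case, some iterate has $V\le\varepsilon/4$.

Let $N_v$ be the number of validation samples. By the Chernoff bounds, this iterate violates at least $\varepsilon N_v/2$ of them with probability at most $e^{-\varepsilon N_v/12}$. An iterate with $V>\varepsilon$ violates at most $\varepsilon N_v/2$ of them with probability at most $e^{-\varepsilon N_v/8}$. There are at most $U+1$ iterates, so validation fails with probability at most $\delta/2$. ∎

## References

Alamo, T., Tempo, R., & Camacho, E. F. (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Trans. Automat. Control*, 54.

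Bădoiu, M., & Clarkson, K. L. (2003). Smaller core-sets for balls. *Proc. SODA*.

Bandeira, A. S., & van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44.

Batson, J., Spielman, D. A., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41.

Bercovici, H., Foias, C., & Tannenbaum, A. (1990). Structured interpolation theory. *Oper. Theory Adv. Appl.*, 47.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36.

Calafiore, G. C., & Campi, M. C. (2006). The scenario approach to robust control design. *IEEE Trans. Automat. Control*, 51.

Calafiore, G. C., & Polyak, B. T. (2001). Stochastic algorithms for exact and approximate feasibility of robust LMIs. *IEEE Trans. Automat. Control*, 46.

Campi, M. C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 19.

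Campi, M. C., & Garatti, S. (2018). Wait-and-judge scenario optimization. *Math. Program.*, 167.

Chamanbaz, M., Dabbene, F., Tempo, R., Venkataramanan, V., & Wang, Q.-G. (2014). A statistical learning theory approach for uncertain linear and bilinear matrix inequalities. *Automatica*, 50. arXiv:1305.4952.

Davis, J. V., Kulis, B., Jain, P., Sra, S., & Dhillon, I. S. (2007). Information-theoretic metric learning. *Proc. ICML*.

de Carli Silva, M. K., Harvey, N. J. A., & Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12. arXiv:1107.0088.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Inform. and Comput.*, 82.

Erdős, P., & Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 12.

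Floyd, S., & Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.*, 21.

Formentin, S., Dabbene, F., Tempo, R., Zaccarian, L., & Savaresi, S. M. (2017). Robust linear static anti-windup with probabilistic certificates. *IEEE Trans. Automat. Control*, 62.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18.

Kenanian, J., Balkan, A., Jungers, R. M., & Tabuada, P. (2019). Data driven stability analysis of black-box switched linear systems. *Automatica*, 109.

Lauer, F. (2023). Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.

Liberzon, D., & Tempo, R. (2004). Common Lyapunov functions and gradient algorithms. *IEEE Trans. Automat. Control*, 49.

Littlestone, N. (1989). From on-line to batch learning. *Proc. COLT*.

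Oishi, Y. (2007). Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities. *Automatica*, 43.

Paulsen, V. I. (1984). Every completely polynomially bounded operator is similar to a contraction. *J. Funct. Anal.*, 55.

Rozhoň, V., Haeupler, B., Martinsson, A., Grunau, C., & Zuzic, G. (2023). Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. *Proc. STOC*.

Schildbach, G., Fagiano, L., & Morari, M. (2013). Randomized solutions to convex programs with multiple chance constraints. *SIAM J. Optim.*, 23.

Tempo, R., Calafiore, G., & Dabbene, F. (2013). *Randomized Algorithms for Analysis and Control of Uncertain Systems* (2nd ed.). Springer.

Vidyasagar, M., & Blondel, V. D. (2001). Probabilistic solutions to some NP-hard matrix problems. *Automatica*, 37.

Zhang, X., Grammatico, S., Schildbach, G., Goulart, P., & Lygeros, J. (2015). On the sample size of random convex programs with structured dependence on the uncertainty. *Automatica*, 60.
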